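# Blind Identification of Graph Signal Mixtures: Two Graphs and Three Unknown Sources Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether graphs can be identified from filtered graph signals when the filters and the excitation are both unknown. For a single graph the answer is negative at every excitation rank. We show that it is positive for a mixture of two or more graphs that share their excitation. Under an explicit irreducibility condition, for almost all filter parameters and excitations of rank at least three, the component covariances rule out every tuple of rationally weighted graphs that white excitation would rule out. In particular, they determine the eigen-centralities exactly, with no low pass assumption and no side information on the sources. The rank cannot be lowered for two graphs. The condition holds for almost all pairs of graphs, and it is necessary when the filters have separate strengths. For weak filters and observed sources, we also give a noise-tolerant polynomial-time algorithm that recovers bounded-degree graphs exactly from an unknown excitation of logarithmic rank.

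**Index Terms**—blind graph learning, identifiability, mixture of graph signals, low-rank excitation

## I. Introduction

Graph topology learning treats nodal observations as the output of a graph filter and seeks the graph on which the filter is defined. The theory is most complete for white excitation. The signal covariance then shares its eigenvectors with the graph, whatever the filter, and these *spectral templates* are the starting point for recovering one graph [2] or several [3]. Colored excitation destroys this property. It has been handled when the input covariances are known [4]–[6]. When the excitation is unknown and low-rank, the literature has assumed low pass filters and settled for features such as communities [7] or central nodes [8]. The resulting error bounds contain a term that depends on the low pass ratio and does not vanish with more samples.

He and Wai [1] carried this program to a mixture model, in which each signal comes from one of several graphs and all graphs share an excitation matrix. They regard topology reconstruction in this model as difficult and perhaps impossible. Instead they propose EM algorithms for centrality inference and clustering, which use observed sources and converge to stationary points. Whether the model determines the centralities, let alone the graphs, is not addressed.

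This paper shows that the mixture is what makes the problem well posed. The closest precedent is multichannel blind identification, where a common unknown input is eliminated by comparing channels without common zeros [9]. Zhu et al. [10] extended this to several filters on one *known* graph. Both theories rely on the fact that the filters commute. Here the graphs are unknown and the filters do not commute, and the role of common zeros is played by common invariant subspaces. To our knowledge, no earlier result identifies the eigenvectors of a graph when the filter and the excitation covariance are both unknown and unstructured, even at full rank. The contributions are as follows.

- We prove that a shared unknown excitation of rank three identifies the graphs as well as white excitation does (Theorem 1). Competing explanations may use arbitrary filters and arbitrary excitations.
- We show that one graph, rank two, or a common invariant subspace each leads to failure. If the sources are observed, the rank threshold drops to two.
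- We verify the hypothesis of Theorem 1 for almost all pairs of unweighted graphs.
- We give a convex method that recovers graphs of degree at most $d$ from rank $O(d^2\log n)$ under weak filters (Theorem 2).

Theorem 1 is an identifiability result. It applies to countable families of candidate graphs and gives no rate. Theorem 2 is quantitative, but needs stronger assumptions.

**Organization.** Sec. II sets up the model and the identification problem. Sec. III gives the main theorem and its converses. Sec. IV presents the algorithm. Proofs are in the appendices.

**Notations.** We write $\mathbb R[A]$ for the set of polynomials in a matrix $A$, and $[X,Y]=XY-YX$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. "Almost all" refers to Lebesgue measure, and "generic" means outside the zero set of a nonzero polynomial. A set of symmetric $n\times n$ matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$. Equivalently, every symmetric matrix commuting with the set is a multiple of $I$.

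## II. Problem Statement

Let $A_1,\dots,A_C$ be the symmetric adjacency matrices of $C$ graphs on $n$ nodes, and let $H_c\in\mathbb R[A_c]$ be graph filters. As in [1], we observe independent signals

$$y_t=\Omega_t\odot(H_{w_t}Bz_t+\nu_t).\tag{1}$$

Here $w_t\in\{1,\dots,C\}$ is a hidden label and $B\in\mathbb R^{n\times r}$ is the unknown excitation matrix. The sources are $z_t\sim\mathcal N(0,I_r)$ and the noise is $\nu_t\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$ known. The binary mask $\Omega_t$ is all ones with positive probability. These variables are independent. Set

$$M_c=H_cB,\qquad \Sigma_c=H_cBB^\top H_c.\tag{2}$$

The complete samples follow a Gaussian mixture, whose components we take to be distinct. Such mixtures are identifiable [11], so the law of the data determines $\Sigma_1,\dots,\Sigma_C$ up to order. If the sources are also observed, as in [1], it determines $M_1,\dots,M_C$.

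A *candidate* is a tuple $A'=(A_1',\dots,A_C')$ of real symmetric matrices. It *explains* the data if

$$\Sigma_c=H_c'B'B'^\top H_c',\qquad c=1,\dots,C,\tag{3}$$

for some filters $H_c'\in\mathbb R[A_c']$ and some matrix $B'$ with any number of columns.

We call $A'$ *faithful* if $A_c\in\mathbb R[A_c']$ for every $c$. This means that each eigenvector of $A'_c$ is an eigenvector of $A_c$. A faithful candidate can reproduce the true filters, so it cannot be excluded even under known white excitation. A *library* is any countable set of candidates, such as all tuples of graphs with rational weights.

**Problem 1.** Given a library, determine when all of its candidates that explain the data are faithful.

**Remark 1.** Some restriction on the candidates is unavoidable at low rank. If $B^\top x=0$, then $H_1+xx^\top$ produces the same data as $H_1$, and it has different eigenvectors in general.

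### A. Filter Models

A *response* is a real analytic function $h$ on an open interval around $0$, with $h(0)=1$ and $h'(0)\ne0$. Put $\kappa(h)=(\log h)''(0)$. For example, $\kappa=1$ for the response $(1-\lambda)^{-1}$ used in [1], and $\kappa=0$ for $e^\lambda$.

We consider three models for the true filters. Each has a parameter $\theta$ and a *contrast set* $\mathcal D$, in which $c,c'$ range over all labels.

| Model | Filter $H_c$ | Parameter $\theta$ | Contrast set $\mathcal D$ |
|---|---|---|---|
| (F1) separate strengths | $h_c(\alpha_cA_c)$ | $(\alpha_1,\dots,\alpha_C)$ | $A_c$ |
| (F2) common filter | $h(\alpha A_c)$ | $\alpha$ | $A_c-A_{c'}$ and $\kappa(h)(A_c^2-A_{c'}^2)$ |
| (F3) common polynomial, $P\ge3$ | $\sum_{\tau<P}h_\tau A_c^\tau$ | $(h_0,\dots,h_{P-1})$ | $A_c^\tau-A_{c'}^\tau$ for $1\le\tau<P$ |

The responses in (F1) and (F2) are arbitrary. Each strength ranges over the whole open interval on which the filter is defined, so strong filters are included. The learner knows neither the model nor the responses, and the filters in (3) are unrestricted.

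## III. Identifiability of the Mixture

**Theorem 1.** *Let $n\ge13$, $C\ge2$ and $3\le r\le n$. Suppose that the filters follow (F1), (F2) or (F3), and that $\mathcal D$ is irreducible. Fix a library. Then the following hold for almost all $(\theta,B)$.*

1. *A candidate in the library explains the data if and only if it is faithful.*
2. *For each unfaithful candidate in the library, $(\Sigma_1,\dots,\Sigma_C)$ is at positive distance from the set of covariance tuples that the candidate generates with excitations of rank at most $r$.*

The proof is in Appendix A. Three consequences follow directly.

**Centralities and graphs.** Suppose that $A_c$ is connected and that a faithful $A_c'$ has nonnegative entries. Then $A_c'$ has a nonnegative top eigenvector, which is also an eigenvector of $A_c$. By the Perron–Frobenius theorem it is the centrality vector of $A_c$. Thus centralities are identified without bias, however weak the filter. The graphs themselves are identified whenever they form the only faithful candidate in the library. That requirement is also necessary under white excitation.

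**Finitely many samples.** Take a finite library that contains the true graphs, and any consistent estimates of the $\Sigma_c$. By part 2, the candidate with the best rank-$r$ fit is faithful once the estimation error is below a positive threshold.

**Sparse excitation.** If the sources are observed, part 1 extends to almost all $B$ with a prescribed support that has at least three entries in every row. To see this, fix $Q\in\mathbb R^{r\times3}$ with nonzero $3\times3$ minors. The map $B\mapsto BQ$ is then onto $\mathbb R^{n\times3}$, and Theorem 1 applies to the matrices $M_cQ$.

A parameter count suggests the threshold. Given $\Sigma_1$, two filters offer $2n-1$ degrees of freedom to fit $\Sigma_2$. The latter has $2n-1$ degrees of freedom at rank two and $3n-3$ at rank three. The count is not a proof, since a wrong candidate might contain the entire true model. We exclude this by following the model to the identity filter. There, a rigidity argument removes $B$ from the equations, and a third-order expansion forces the candidate to be faithful.

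### A. Necessity of the Conditions

**Proposition 1.** *The following hold.*

1. *If $C=1$, every candidate explains the data.*
2. *Suppose that $\{A_1,\dots,A_C\}$ is not irreducible and $A_1$ is not a multiple of $I$. Then one fixed unfaithful candidate explains the data for all invertible filters and all $B$.*
3. *If $r=1$, every candidate with simple spectra explains the data.*
4. *Let $C=r=2$, and let $A'$ be any irreducible pair with simple spectra. For generic $B$, it explains the data whenever $H_1,H_2$ are sufficiently close to $I$.*

*Parts 1–3 remain true when the sources are observed.*

Under (F1), irreducibility of the graphs is therefore necessary and sufficient for part 1 of Theorem 1 to hold for every library. The same is true under (F3) if $P\ge2n$ and the spectra are pairwise disjoint. Indeed, polynomial interpolation then places each $A_c$ in the span of $\mathcal D$.

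Part 4 shows that the transition in rank is abrupt. At rank two, unrelated pairs of graphs fit weakly filtered data exactly. Observing the sources moves the threshold down by one.

**Proposition 2.** *Let $C,r\ge2$, and let $A_1,\dots,A_C$ be irreducible with simple spectra. Fix a library. For almost all $H_c\in\mathbb R[A_c]$ and $B$, only its faithful candidates admit a factorization $M_c=H_c'B'$, $c=1,\dots,C$, with $H'_c\in\mathbb R[A'_c]$.*

Both propositions are proved in Appendix B.

### B. Typical Graphs

Irreducibility can be checked by solving a linear system. It also holds typically, as we show in Appendix C.

**Proposition 3.** *Fix $p\in(0,1)$ and let $A_1,A_2,A_3$ be independent Erdős–Rényi graphs $G(n,p)$. With probability tending to one, each of the sets $\{A_1-A_2,\ A_1^2-A_2^2\}$ and $\{A_1-A_2,\ A_1-A_3\}$ is irreducible.*

Taking $p=1/2$, Theorem 1 applies to almost all pairs of unweighted graphs under (F1), under (F3), and under (F2) with $\kappa(h)\ne0$. It applies to almost all triples for every response.

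## IV. Exact Recovery in Polynomial Time

This section shows that the benefit of a shared excitation survives noise and limited computation. We work with observed sources, a common filter, and estimates $\widehat M_c$ of the $M_c$. Let $\gamma>0$ be a sufficiently small absolute constant.

**Assumption 1.**

1. The graphs are unweighted, have degrees at most $d$, and are not all equal.
2. The filter is $H_c=h(\alpha A_c)$, where $h(\lambda)=1+\lambda+\sum_{\tau\ge2}h_\tau\lambda^\tau$ with $|h_\tau|\le1$, and $0<\alpha\le\gamma/d^2$. Both $h$ and $\alpha$ are unknown.
3. The excitation satisfies $\|B^\top x\|\ge\|x\|-(\gamma/d)\|x\|_1$ for all $x\in\mathbb R^n$.

Part 3 permits arbitrary correlations between nodes. Suppose that the columns of $B$ are independent $\mathcal N(0,16\Gamma/r)$ vectors, where $\Gamma\succeq I$ is unknown and $\max_i\Gamma_{ii}\le g$. By [17, Theorem 1], with probability $1-O(e^{-\Omega(r)})$,

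$$\|B^\top x\|\ge\|\Gamma^{1/2}x\|-36\sqrt{g\log n/r}\,\|x\|_1\quad\text{for all }x.$$

Hence $r\ge(36d/\gamma)^2g\log n$ suffices.

The method uses the relation $M_c=T_cM_1$, where $T_c=H_cH_1^{-1}$ does not involve $B$. To first order, $T_c-I$ is proportional to $A_c-A_1$. Estimating such a difference directly is familiar from differential network analysis [18], but the difference misses the edges that all graphs share. These appear in the skew-symmetric part of $T_c$, which to second order is proportional to $[A_1,A_c]$. Both matrices have integer entries, so they can be found exactly by rounding.

> **Algorithm 1: Graph recovery from a shared excitation**
>
> **Input:** estimates $\widehat M_1,\dots,\widehat M_C$ and a tolerance $\epsilon$.
>
> 1. For each $c\ge2$ and each node $i$, let row $i$ of $\widehat X_c$ solve
> $$\min_x\|x\|_1\quad\text{s.t.}\quad\|\widehat M_1^\top x-(\widehat M_c-\widehat M_1)^\top e_i\|\le3\epsilon.$$
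> 2. Set $\widehat\alpha=\max_{c,i,j}|[\widehat X_c]_{ij}|$. Round $\widehat X_c/\widehat\alpha$ and $(\widehat X_c-\widehat X_c^\top)/\widehat\alpha^2$ entrywise to integer matrices $D_c$ and $W_c$. Put $D_1=W_1=0$.
> 3. Minimize $\sum_{i,j}Z_{ij}$ over symmetric $Z$ with zero diagonal, subject to $Z+D_c\ge0$ entrywise and $[Z,D_c]=W_c$ for all $c$.
>
> **Output:** the graphs $Z+D_c$, $c=1,\dots,C$.

**Theorem 2.** *Under Assumption 1, suppose that every row of every $\widehat M_c-M_c$ has norm at most $\epsilon\le\gamma\alpha^2$. Then $D_c=A_c-A_1$ and $W_c=[A_1,A_c]$ for all $c$. Algorithm 1 outputs $A_1,\dots,A_C$ exactly if either*

1. *no edge belongs to all $C$ graphs, or*
2. *the differences $\{A_c-A_1\}$ are irreducible.*

The proof is in Appendix D. The algorithm solves $(C-1)n$ second-order cone programs and one linear program. The graphs are deterministic, and in case 2 they may share an arbitrary bounded-degree backbone.

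**Remark 2.** The tolerance depends neither on $n$ nor on a condition number of the graphs. The inputs may come from any estimator of the mixture components, such as the EM algorithms of [1] or a Gaussian mixture learner [19]. We do not analyze that stage.

## V. Conclusions

We have shown that an unknown excitation, which hides a single graph completely, does not hide two graphs that share it. Rank three is the exact threshold for two graphs, and for weak filters the graphs can be recovered stably in polynomial time. Three questions remain open: identification among sparse graphs with arbitrary real weights, efficient recovery for strong filters or unobserved sources, and the case $C=2$ of (F2) with $\kappa(h)=0$.

## Appendix A: Proof of Theorem 1

A *basis algebra* is the set of all matrices that are diagonal in a given orthonormal basis. It is commutative, consists of symmetric matrices, contains $I$, and has dimension $n$. For symmetric $S$ we write $N\circ S=NS+SN^\top$.

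### 1) Removing the excitation

We use a theorem of Lovász [12]. A complete proof is given in [14, Secs. 5–7].

**Fact 1.** *Let $F_1,\dots,F_m$ be nonzero subspaces of a finite-dimensional real vector space. For a generic hyperplane $\mathcal H$,*

$$\dim\sum_i(F_i\cap\mathcal H)=\min\sum_Q\Big(\dim\sum_{i\in Q}F_i-1\Big),$$

*where the minimum is over partitions of $\{1,\dots,m\}$ into nonempty parts $Q$.*

We apply it in the way that Lovász and Yemini [13] did for planar rigidity.

**Lemma 1.** *Let $\mathcal L=\mathcal M+\mathcal M'$ be a sum of two basis algebras, and let $r\ge2$. For generic $B\in\mathbb R^{n\times r}$, the maps $\Delta\mapsto\Delta B$ and $\Delta\mapsto\Delta\circ BB^\top$ are injective on $\mathcal L$.*

*Proof.* For symmetric $\Delta$ we have $\operatorname{tr}(\Delta(\Delta\circ BB^\top))=2\|\Delta B\|_F^2$. It therefore suffices to treat the first map, with $r=2$.

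List the $2n$ vectors of the two bases, with repetitions. The space $\mathcal LB$ is spanned by the matrices $uu^\top B$, for $u$ in the list. Put $F_u=\{uq^\top:q\in\mathbb R^2\}$. Let $J$ be the $2\times2$ rotation by a right angle, and let $\mathcal H$ be the hyperplane of $\mathbb R^{n\times2}$ orthogonal to $BJ$. This hyperplane is generic, and $F_u\cap\mathcal H$ is spanned by $uu^\top B$. Fact 1 gives

$$\dim\mathcal LB=\min\sum_Q(2\rho(Q)-1),$$

where $\rho(Q)$ is the dimension of the span of the vectors in $Q$.

A part $Q$ has at most $\rho(Q)$ vectors from each basis. Hence $2\rho(Q)-1\ge|Q|$, unless $Q$ has exactly $\rho(Q)$ vectors from each. In that exceptional case $2\rho(Q)-1=|Q|-1$, and the orthogonal projection onto the span of $Q$ lies in $\mathcal M\cap\mathcal M'$. Distinct exceptional parts have orthogonal spans, so there are at most $\dim(\mathcal M\cap\mathcal M')$ of them. Therefore

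$$\dim\mathcal LB\ge2n-\dim(\mathcal M\cap\mathcal M')=\dim\mathcal L.\qquad\blacksquare$$

The next lemma is where rank three is used. The matrix $N$ in it need not be symmetric.

**Lemma 2.** *Let $n\ge13$, $r\ge3$, and let $\mathcal L$ be as in Lemma 1. Suppose that for generic $B\in\mathbb R^{n\times r}$ there is $\Delta\in\mathcal L$, possibly depending on $B$, with $N\circ BB^\top=\Delta\circ BB^\top$. Then $N\in\mathcal L$.*

*Proof.* Suppose that $N\notin\mathcal L$, and put $\mathcal E=\mathcal L+\mathbb RN$. Both algebras contain $I$, so $\dim\mathcal E\le2n$.

*Step 1: reduction to three columns.* The map $E\mapsto E\circ BB^\top$ fails to be injective on $\mathcal E$ for generic $B$. This is a polynomial condition on $B$, so it holds for every $B$, including those with only three nonzero columns. From now on let $B\in\mathbb R^{n\times3}$ have full column rank.

If $E\circ BB^\top=0$, then multiplying on the right by $B(B^\top B)^{-1}$ gives $EB=BW$ for some $3\times3$ matrix $W$. Substituting back gives $W+W^\top=0$. Hence the linear map

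$$\Psi_B(E,W)=EB-BW,\qquad E\in\mathcal E,\quad W=-W^\top,$$

has a nontrivial kernel. Its rank is thus at most $2n+2$.

*Step 2: every kernel element has $W=0$.* Let $u_1,\dots,u_n$ be the basis of $\mathcal M$. Take $B$ generic, so that $\Psi_B$ has the largest possible rank and any three of the vectors $B^\top u_i$ are independent. Let $(E,W)\in\ker\Psi_B$. By an argument that goes back to Flanders [15],

$$EY-YW\in\operatorname{Im}\Psi_B\quad\text{for all }Y\in\mathbb R^{n\times3}.\tag{4}$$

Indeed, for $s\ne0$ the image of $\Psi_{B+sY}=\Psi_B+s\Psi_Y$ contains $EY-YW$. For small $s$ it also contains a small perturbation of a basis of $\operatorname{Im}\Psi_B$. If (4) failed, its rank would exceed the maximum.

Suppose that $W\ne0$. Over $\mathbb C$ it has three distinct eigenvalues $\mu$, with eigenvectors $q_\mu$. Put $m_\mu=\dim\ker(E-\mu I)$, so that $\sum_\mu m_\mu\le n$. We have $(EY-YW)q_\mu=(E-\mu I)Yq_\mu$, and the three vectors $Yq_\mu$ can be chosen freely. By (4), the complexified image of $\Psi_B$ contains

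$$\mathcal R=\{Z\in\mathbb C^{n\times3}:Zq_\mu\in\operatorname{Im}(E-\mu I)\text{ for all }\mu\},$$

which has dimension $3n-\sum_\mu m_\mu$.

Choose $\mu$ with the largest $m_\mu$. The linear map $\pi(Z)=Zq_\mu \bmod \operatorname{Im}(E-\mu I)$ vanishes on $\mathcal R$ and has an $m_\mu$-dimensional target. The image of $\Psi_B$ contains every $u_iu_i^\top B$, and $u_i^\top Bq_\mu=0$ for at most two indices $i$. So $\pi$ has rank at least $m_\mu-2$ on that image. The two smaller multiplicities sum to at most $2n/3$, and therefore

$$2n+2\ge\operatorname{rank}\Psi_B\ge3n-\tfrac23n-2.$$

This forces $n\le12$, a contradiction.

*Step 3: conclusion.* For generic $B\in\mathbb R^{n\times3}$ there is now a nonzero $E\in\mathcal E$ with $EB=0$. By Lemma 1, $E\notin\mathcal L$. Hence $NB=\Delta B$ for some $\Delta\in\mathcal L$. Fix the first two columns of $B$ generically. By Lemma 1 they determine $\Delta$. Then $Nb=\Delta b$ for a generic third column $b$, so $N=\Delta\in\mathcal L$. This contradicts the supposition. ∎

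### 2) The model of a candidate

Fix basis algebras $\mathcal M_1,\dots,\mathcal M_C$. Consider the polynomial map

$$\phi(G,B)=(G_cBB^\top G_c)_{c=1}^C,\qquad G_c\in\mathcal M_c,\quad B\in\mathbb R^{n\times r}.$$

Let $\mathcal I$ be the ideal of polynomials vanishing on its image, and let $\mathcal X$ be their common zero set. A vector is *tangent* to $\mathcal X$ at a point if it is annihilated by the differentials there of all members of $\mathcal I$.

For invertible $\Gamma_c\in\mathcal M_c$, the linear map $\Lambda_\Gamma:(\Sigma_c)_c\mapsto(\Gamma_c\Sigma_c\Gamma_c)_c$ sends $\phi(G,B)$ to $\phi(\Gamma G,B)$. It therefore preserves $\mathcal I$ and $\mathcal X$.

**Lemma 3.** *For generic $B$ and $S=BB^\top$, every vector tangent to $\mathcal X$ at $(S,\dots,S)$ has the form $(F_c\circ S+\dot S)_c$. Here $F_c\in\mathcal M_c$, and $\dot S$ does not depend on $c$.*

*Proof.* Choose a maximal algebraically independent set of coordinate functions of $\phi$, of size $k$. By the Jacobian criterion, $d\phi$ has rank $k$ at a generic point.

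Each remaining coordinate satisfies a polynomial relation with the chosen ones. Take a relation of least degree in that coordinate. Its partial derivative in that coordinate is nonzero at $\phi(G,B)$ for generic $(G,B)$. Hence the tangent space there has dimension at most $k$. It contains the image of $d\phi$, so the two are equal.

Applying $\Lambda_{G^{-1}}$ transports this equality from $(G,B)$ to $(I,\dots,I,B)$. At that point the image of $d\phi$ has the stated form. ∎

### 3) Expansion at the identity filter

Let $H_c(s)\in\mathbb R[A_c]$ be analytic curves with

$$\log H_c(s)=sU_c+s^2V_c+O(s^3).$$

In the next two lemmas we assume that

$$(H_c(s)BB^\top H_c(s))_c\in\mathcal X\quad\text{for all small }s\text{ and all }B.\tag{5}$$

**Lemma 4.** *There is a matrix $K$ with $U_c+K\in\mathcal M_c$ for all $c$. For every such $K$, there are $F_{c,2},F_{c,3}\in\mathcal M_c$ such that the curves $G_c=\exp\big(s(U_c+K)+s^2F_{c,2}+s^3F_{c,3}\big)$ satisfy*

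$$H_cH_1^{-1}=G_cG_1^{-1}+O(s^4)\quad\text{for all }c.\tag{6}$$

*Proof.* We build the curves one order at a time. Suppose that $G_c(s)\in\mathcal M_c$ are analytic with $G_c(0)=I$, and that $R_c=G_c^{-1}H_c$ satisfy

$$R_cR_1^{-1}=I+s^kN_c+O(s^{k+1})$$

for some $k\ge1$. Note that $N_1=0$. We claim that $N_c=F_c-F_1$ for some $F_c\in\mathcal M_c$.

Use (5) with $R_1(s)^{-1}B$ in place of $B$, and apply $\Lambda_{G(s)^{-1}}$. With $S=BB^\top$, this gives a curve in $\mathcal X$ of the form

$$\big(S+s^kN_c\circ S+O(s^{k+1})\big)_c.$$

So $(N_c\circ S)_c$ is tangent to $\mathcal X$ at $(S,\dots,S)$. Apply Lemma 3 and subtract the first component. For generic $B$ we obtain $F_c\in\mathcal M_c$, depending on $B$, with

$$N_c\circ S=(F_c-F_1)\circ S\quad\text{for all }c.$$

Lemma 2 now gives $N_c\in\mathcal M_c+\mathcal M_1$. Fixing one generic $B$, Lemma 1 gives $N_c=F_c-F_1$ for all $c$. This proves the claim.

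For any such choice of $F_c$, replace $G_c$ by $G_c\exp(s^kF_c)$. Then $R_cR_1^{-1}$ becomes $I+O(s^{k+1})$.

Start with $G_c=I$ and $k=1$. Here $N_c=U_c-U_1$, and the possible choices are exactly $F_c=U_c+K$ with $K$ as in the statement. Repeating the step for $k=2,3$ gives $G_c^{-1}H_cH_1^{-1}G_1=I+O(s^4)$, which is (6). ∎

**Lemma 5.** *Every $K$ in Lemma 4 commutes with $U_c-U_{c'}$ and $V_c-V_{c'}$ for all $c,c'$.*

*Proof.* It suffices to take $c'=1$. Write $\delta U=U_c-U_1$ and $\delta V=V_c-V_1$.

Let $X,Y$ be symmetric and of order $s$. By the Baker–Campbell–Hausdorff formula, $\log(e^Xe^{-Y})$ equals $X-Y-\frac12[X,Y]$, plus double commutators, plus $O(s^4)$. Double commutators of symmetric matrices are symmetric. So the symmetric part is $X-Y+O(s^3)$, and the skew part is $-\frac12[X,Y]+O(s^4)$.

Take logarithms in (6). The symmetric parts show that $F_{c,2}=V_c+K'$, with $K'$ independent of $c$. Thus

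$$\log G_c=\log H_c+sK+s^2K'+O(s^3).$$

The skew parts then give

$$[s\,\delta U+s^2\delta V,\ sK+s^2K']=O(s^4).$$

Comparing coefficients,

$$[\delta U,K]=0,\qquad[\delta U,K']+[\delta V,K]=0.\tag{7}$$

There is one more relation. The matrices $U_c+K$ and $V_c+K'$ lie in $\mathcal M_c$, so they commute. The matrices $U_c$ and $V_c$ lie in $\mathbb R[A_c]$, so they commute too. Hence

$$[U_c,K']-[V_c,K]+[K,K']=0.$$

Subtracting the same identity for $c=1$ gives $[\delta U,K']-[\delta V,K]=0$. Together with (7), this yields $[\delta V,K]=0$. ∎

### 4) Completion of the proof

Write $\Sigma(\theta,B)$ for the tuple of covariances in (2). We first show that

$$\Sigma(\theta,B)\in\mathcal X\text{ for all }(\theta,B)\quad\Longrightarrow\quad A_c\in\mathcal M_c\text{ for all }c.\tag{8}$$

The hypothesis gives (5) along every analytic parameter curve that starts at the identity filter. In each model we use curves with the same $U_c$, so one $K$ serves for all of them.

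- **(F1).** Take $\alpha_c=s+b_cs^2$. Then $U_c=h_c'(0)A_c$ and $V_c=b_ch_c'(0)A_c+\frac12\kappa(h_c)A_c^2$. Comparing $b=0$ with $b=e_j$ in Lemma 5 shows that $K$ commutes with $A_j$.
- **(F2).** Take $\alpha=s$. Then $U_c=h'(0)A_c$ and $V_c=\frac12\kappa(h)A_c^2$, so $K$ commutes with $\mathcal D$.
- **(F3).** Take the polynomial $1+s\lambda+bs^2\lambda^\tau$, with $1\le\tau<P$. Then $U_c=A_c$ and $V_c=bA_c^\tau-\frac12A_c^2$. Comparing $b=0$ with $b=1$ shows that $K$ commutes with $A_c^\tau-A_{c'}^\tau$.

In every case $K$ is symmetric and commutes with the irreducible set $\mathcal D$, so it is a multiple of $I$. Thus $U_c\in\mathcal M_c$. Since $U_c$ is a nonzero multiple of $A_c$, this proves (8).

Now let $A'$ be unfaithful. For some $c$, an eigenvector of $A_c'$ is not an eigenvector of $A_c$. We can therefore choose basis algebras with $A_j'\in\mathcal M_j$ for all $j$ and $A_c\notin\mathcal M_c$.

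By (8), there is $f\in\mathcal I$ such that $f(\Sigma(\theta,B))$ is not identically zero. This function is real analytic on a connected domain, so it is nonzero almost everywhere. The closed set $\mathcal X$ contains every tuple that $A'$ generates with rank at most $r$. This proves part 2 for $A'$.

It remains to exclude explanations of higher rank. For almost all $(\theta,B)$, each $H_c$ is invertible and $\Sigma_c$ annihilates no eigenspace of $A_c'$. A singular filter $H_c'$ vanishes on such an eigenspace, so every $H_c'$ in (3) is invertible. Then $\operatorname{rank}B'=\operatorname{rank}\Sigma_c\le r$, and $A'$ cannot explain the data.

A countable union of null sets is null, so both conclusions hold for the whole library at once. Finally, a faithful candidate explains the data with $H_c'=H_c$ and $B'=B$. ∎

## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** For part 1, take $H_1'=I$ and $B'=H_1B$.

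For part 2, let $\Pi\ne0,I$ be an orthogonal projection that commutes with all $A_c$. Since $A_1$ is not a multiple of $I$, it has unit eigenvectors $u\in\operatorname{Im}\Pi$ and $v\in\ker\Pi$ with different eigenvalues. For each $c$, choose an orthonormal basis that diagonalizes both $A_c$ and $\Pi$. For $c=1$ let the basis contain $u,v$, and then replace these two vectors by $(u\pm v)/\sqrt2$. Let $A_c'$ have simple spectrum and the resulting eigenbasis. This candidate is unfaithful.

Given the filters, write $H_1u=\eta_uu$ and $H_1v=\eta_vv$, and put

$$R=\eta_u^{-1}\Pi+\eta_v^{-1}(I-\Pi),\qquad H_c'=H_cR,\qquad B'=R^{-1}B.$$

The matrix $H_1'$ fixes both $u$ and $v$. Hence $H_c'\in\mathbb R[A_c']$ for all $c$, and $H_c'B'=H_cB$.

For part 3, choose $B'\in\mathbb R^n$ orthogonal to no eigenvector of any $A_c'$. Then $\mathbb R[A_c']B'=\mathbb R^n$, so every vector $M_c$ can be matched.

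For part 4, take $\mathcal M_c=\mathbb R[A_c']$. Irreducibility gives $\mathcal M_1\cap\mathcal M_2=\mathbb RI$, so $\dim(\mathcal M_1+\mathcal M_2)=2n-1$. The positive semidefinite matrices of rank two form a manifold $\mathcal P$, also of dimension $2n-1$. By Lemma 1, for generic $B$ and $S=BB^\top$, the matrices $(F_2-F_1)\circ S$ with $F_c\in\mathcal M_c$ fill its tangent space at $S$. Varying $B$ moves both components along any common tangent direction. Thus $\phi$ is a submersion into $\mathcal P\times\mathcal P$ at $(I,I,B)$, and its image contains a neighborhood of $(S,S)$. ∎

**Proposition 2.** For basis algebras $\mathcal M_c$, let $\mathcal Y(\mathcal M)$ be the Zariski closure of the image of $(G,B)\mapsto(G_cB)_c$. It is irreducible. Because of the common scaling, its dimension is at most $nr+Cn-1$.

Let $\mathcal Y$ be this variety for the basis algebras $\mathbb R[A_c]$. The differential at $(I,\dots,I,B)$ is $(F,\dot B)\mapsto(F_cB+\dot B)_c$. For generic $B$, Lemma 1 shows that all $F_c$ agree on its kernel, and irreducibility makes them a multiple of $I$. Thus $\dim\mathcal Y=nr+Cn-1$. Moreover, the proof of Lemma 3 shows that the image of this differential is the tangent space of $\mathcal Y$ at $(B,\dots,B)$.

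Suppose that $\mathcal Y\subseteq\mathcal Y(\mathcal M)$. Then the two are equal by dimension. So for $F\in\mathcal M_1$, multiplying the first component by

$$e^{sA_1}e^{sF}e^{-sA_1}e^{-sF}=I+s^2[A_1,F]+O(s^3)$$

preserves $\mathcal Y$. It follows that $([A_1,F]B,0,\dots,0)$ is tangent at $(B,\dots,B)$. Hence $[A_1,F]B=(F_1-F_2)B$ with $F_1,F_2$ symmetric.

The matrix $B^\top[A_1,F]B$ is then both skew and symmetric, so it vanishes for generic $B$. As $r\ge2$, we get $[A_1,F]=0$. This holds for all $F\in\mathcal M_1$, so $A_1\in\mathcal M_1$. The same argument applies to each $c$.

For an unfaithful candidate, choose the algebras as at the end of Appendix A. Then $\mathcal Y\not\subseteq\mathcal Y(\mathcal M)$, so the true data lie outside $\mathcal Y(\mathcal M)$ for generic parameters. Take the union over the library. ∎

## Appendix C: Proof of Proposition 3

Let $D=A_1-A_2$ and $\bar A=(A_1+A_2)/2$, so that $A_1^2-A_2^2=D\bar A+\bar AD$. Let $E$ be the set of node pairs on which $D$ vanishes. Each pair lies in $E$ independently, with probability at least $1/2$. Two properties of $D$ hold with probability tending to one.

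- The spectrum of $D$ is simple. This is [16, Theorem 1.3], which covers symmetric matrices whose entries above the diagonal are i.i.d. with a fixed non-degenerate law.
- For every set $J$ of $k\le n/2$ nodes, $E$ contains at least a fraction $0.45$ of the $kn-k(k+1)/2$ pairs that meet $J$. By Hoeffding's inequality, the failure probability is at most $\sum_{k\ge1}n^ke^{-kn/400}$.

Condition on such a $D$, with eigenpairs $(\mu_i,u_i)$. The entries of $\bar A$ on $E$ are i.i.d. Bernoulli variables with parameter $p^2/(p^2+(1-p)^2)$, and its other entries are fixed.

Suppose that there is a nontrivial common invariant subspace. It is spanned by eigenvectors of $D$. Passing to its orthogonal complement if necessary, it has dimension $k\le n/2$. Collect these eigenvectors in $U\in\mathbb R^{n\times k}$.

Invariance requires $(\mu_i+\mu_j)u_j^\top\bar Au_i=0$ whenever $u_i$ is a column of $U$ and $u_j$ is not. For each $i$, at most one $j$ has $\mu_i+\mu_j=0$. Also, $U^\top\bar AU$ is symmetric. Thus $\bar AU$ must lie in a fixed subspace of dimension at most $k(k+1)/2+k$.

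Choose $k$ independent rows $J$ of $U$. The map $Z\mapsto ZU$ is injective on symmetric matrices supported on pairs that meet $J$. Indeed, if $ZU=0$, the rows outside $J$ force $Z_{J^cJ}=0$, and then the rows in $J$ force $Z_{JJ}=0$. So invariance confines the Bernoulli variables to an affine subspace of codimension at least

$$0.45\Big(kn-\frac{k(k+1)}2\Big)-\frac{k(k+1)}2-k\ \ge\ \frac{kn}{12},$$

for large $n$.

On an affine subspace of codimension $m$, some $m$ coordinates are determined by the others. Its probability is therefore at most $\beta^m$, where $\beta<1$ depends only on $p$. The union bound over $U$ gives $\sum_{k\ge1}n^k\beta^{kn/12}\to0$.

For the second set, condition on $A_1$ and $A_2$. Repeat the argument with $A_1-A_3$ in place of $\bar A$, and with $E$ the set of all pairs. ∎

## Appendix D: Proof of Theorem 2

All implied constants are absolute, and we take $\gamma\le1/30$. Put $\rho=\alpha d\le\gamma/d$.

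**Expansion of $T_c$.** The power series of $h$ and $1/h$ are dominated coefficientwise by $1/(1-\lambda)$ and $(1-\lambda)/(1-2\lambda)$, respectively. Hence

$$T_c=I+\sum_{k\ge1}\alpha^kT_{c,k},$$

where $T_{c,k}$ is a combination of products of $k$ adjacency matrices, with total absolute coefficient at most $2^k$. Its rows have $\ell_1$ norm at most $(2d)^k$, and its entries have magnitude at most $2^kd^{k-1}$. Explicitly,

$$T_{c,1}=A_c-A_1,\qquad T_{c,2}=h_2A_c^2-A_cA_1+(1-h_2)A_1^2.$$

In particular, $T_{c,2}-T_{c,2}^\top=[A_1,A_c]$.

**Step 1 of the algorithm.** We follow the standard analysis of $\ell_1$ minimization [20]. Fix $c$ and $i$, and let $x^\star=(T_c-I)^\top e_i$. Then $\|x^\star\|_1\le1$ and $M_1^\top x^\star=(M_c-M_1)^\top e_i$. So $x^\star$ is feasible, and a minimizer $\widehat x$ has $\|\widehat x\|_1\le\|x^\star\|_1$. With $\delta=\widehat x-x^\star$,

$$\|M_1^\top\delta\|\le6\epsilon+\epsilon\|\delta\|_1\le8\epsilon.$$

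Let $J$ be the union of the supports of row $i$ of $T_{c,1}$ and $T_{c,2}$. Then $|J|\le5d^2$ and $\|x^\star_{J^c}\|_1\le16\rho^3$. Minimality gives

$$\|\delta\|_1\le2\|\delta_J\|_1+2\|x^\star_{J^c}\|_1\le5d\|\delta\|+32\rho^3.$$

The $\ell_1$ and $\ell_2$ operator norms of $H_1-I$ are at most $1/2$. Applying part 3 of Assumption 1 to $H_1\delta$,

$$8\epsilon\ge\tfrac12\|\delta\|-\frac{3\gamma}{2d}\|\delta\|_1\ge\tfrac14\|\delta\|-48\gamma\alpha^3d^2.$$

Thus $\|\delta\|=O(\gamma\alpha^2)$. The terms of order $k\ge3$ in $T_c$ have entries at most $16\alpha^3d^2\le16\gamma\alpha^2$ in total. Therefore, entrywise,

$$\widehat X_c=\alpha(A_c-A_1)+\alpha^2T_{c,2}+O(\gamma\alpha^2).\tag{9}$$

**Step 2.** The last two terms of (9) are $O(\gamma\alpha/d)$. Some difference $A_c-A_1$ has an entry $\pm1$, so $\widehat\alpha=\alpha(1+O(\gamma/d))$. The entries of $[A_1,A_c]$ are integers of magnitude at most $d$. Hence, entrywise,

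$$\frac{\widehat X_c}{\widehat\alpha}=A_c-A_1+O(\gamma),\qquad\frac{\widehat X_c-\widehat X_c^\top}{\widehat\alpha^2}=[A_1,A_c]+O(\gamma).$$

For small $\gamma$, both roundings are exact.

**Step 3.** The matrix $A_1$ is feasible. In case 1, the inequality constraints give $Z\ge A_1-\min_cA_c=A_1$ entrywise, so $A_1$ is the unique minimizer. In case 2, any feasible $Z$ makes $Z-A_1$ commute with all differences, so $Z-A_1$ is a multiple of $I$. Its diagonal is zero, so $Z=A_1$. ∎
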